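# A Complexity Dichotomy for Grey-Box Identification of Linear Networks with Output Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify when the parameters of an affinely structured state-space model can be recovered efficiently from output measurements. The models are networks of any number of copies of a fixed linear component, whose unknown couplings obey arbitrary affine constraints. The data are the exact transfer function and the characteristic polynomial; the latter is redundant for a minimal network. For every component with rational matrices, exactly one of two cases occurs. In the first, a single algorithm finds all matching parameters with polynomially many arithmetic operations, and local identifiability implies global identifiability. In the second, consistency with the data is $\exists\mathbb R$-complete and global identifiability is $\forall\mathbb R$-complete. Which case occurs is undecidable in general. For the parameterization used in data to predictive control (D2PC), it is decided by a rank test on the disturbance channel. If that channel is nonzero and stabilizable, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the same test decides whether well-conditioned noisy experiments yield small confidence ellipsoids with finite-data coverage in polynomial time.

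**Keywords:** grey-box identification; identifiability; computational complexity; uncertainty quantification; identification for control

## 1 Introduction

Structural knowledge can substantially reduce the uncertainty that a data-driven controller must tolerate. The D2PC framework of Balim, Carron, Zeilinger and Köhler [1] exploits this. It fits an affinely structured model by Expectation-Maximization, forms an ellipsoid from the Fisher information, and designs a predictive controller for that ellipsoid. The first two steps are local, whereas the closed-loop guarantees require that no distant parameter explains the data. Rigorous finite-data uncertainty bounds are left open in [1]. We ask for which model classes these local steps can be replaced by efficient global ones.

**Grey-box identification:** A common strategy estimates a black-box model and then searches for structured parameters with the same transfer function. This search has been approached by sum-of-squares, rank-constrained and difference-of-convex methods [2–4], without a general polynomial-time guarantee. Globally identifiable structures can be rearranged into linear regressions by differential elimination [5], which has no polynomial complexity bound either. Networks with measured node outputs can be reconstructed from linear equations [6]. To our knowledge, no earlier result characterizes all tractable classes.

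**Finite-data uncertainty quantification:** Guaranteed regions are available for linear regression [7], for exact state measurements [8], and for noisy measurements of the full state [9]. With unmeasured states there is an additional, computational obstacle, which we locate exactly for the parameterization of [1].

*Contribution:* Our main result, Theorem 2, states that identification for a given component type is either a problem of linear algebra or as hard as solving arbitrary real polynomial equations.

- Section 2 defines the networks and the identification problem.
- Section 3 gives an algorithm that works whenever the sets of equivalent parameters are affine at every network size. It needs no formula for these sets. In particular, identifiability at every size implies efficient identification.
- Section 4 shows that one non-affine set suffices for $\exists\mathbb R$-completeness, and that the boundary between the cases is undecidable.
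- Section 5 gives a rank test for the parameterization of [1] and proves the corresponding dichotomy for finite noisy records.
- Section 6 treats mass-spring-damper networks, and Section 7 concludes.

Each technical section ends with a discussion of related work.

*Notation:* We write $M^\dagger$ for the Moore–Penrose inverse, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for a unit vector and $q$ for the forward shift. The Markov parameters of $G(z)=\sum_{k\ge0}G_kz^{-k-1}$ are the $G_k$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations with rational coefficients [10]. It contains NP, and $\forall\mathbb R$ is the class of complements.

## 2 Problem Setup

A *component* is a list of rational matrices $A_0,\dots,A_g\in\mathbb Q^{n_x\times n_x}$, $B_0,\dots,B_g\in\mathbb Q^{n_x\times n_u}$ and $C\in\mathbb Q^{n_y\times n_x}$. A *network* of size $N$ is a tuple $X=(X_1,\dots,X_g)$ of real $N\times N$ matrices. The entry $(X_i)_{ab}$ is the strength of a coupling of type $i$ from copy $b$ to copy $a$. The system matrices are

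$$
A(X)=A_0\otimes I+A'(X),\qquad B(X)=B_0\otimes I+B'(X),\tag{1}
$$

where $A'(X)=\sum_{i\ge1}A_i\otimes X_i$ and $B'(X)=\sum_{i\ge1}B_i\otimes X_i$.

We identify a component matrix such as $C$ with $C\otimes I$, and a matrix $\phi$ acting on the copies with $I\otimes\phi$. Matrices of these two kinds commute. Operations on tuples are applied to each member. The transfer function is

$$
G_X(z)=C\,(zI-A(X))^{-1}B(X).
$$

Networks of equal size are *equivalent* if their transfer functions agree. We write $[X]$ for the equivalence class and $K=n_xN$ for the order.

Structural knowledge is an arbitrary affine subspace $\mathcal L$ of networks of size $N$. It can encode a topology, known gains, symmetries or shared parameters. A point $X\in\mathcal L$ is *regular* if the derivative of $X\mapsto G_X$ along $\mathcal L$ is injective there. This is the usual rank condition for local identifiability.

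**Assumption 1 (Data).** For an unknown network $X^\circ$ of known size $N$, we are given the Markov parameters $G_0,\dots,G_{K-1}$ and the characteristic polynomial $\chi(z)=\sum_{k=0}^K\chi_kz^k$ of $A(X^\circ)$.

These data determine $G_{X^\circ}$ by the Cayley–Hamilton theorem. Conversely, if the network is minimal, its transfer function determines them. Noisy data are treated in Corollary 1 and Section 5.

The objective is to compute the *solution set* $[X^\circ]\cap\mathcal L$. We also consider two decision problems with rational input:

- **Consistency:** given $\mathcal L$ and data as in Assumption 1, is the solution set nonempty?
- **Uniqueness:** given $\mathcal L$ and $X\in\mathcal L$, is $[X]\cap\mathcal L=\{X\}$?

**Definition 1.** A component is *flat* if $[X]$ is an affine subspace for every network $X$ of every size.

**Remark 1 (Scope of the model).**

1. A finite library of component types is covered by taking their direct sum as the component and disconnecting surplus copies through $\mathcal L$.
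2. Let $E\in\mathbb Q^{n_x\times n_w}$ have full column rank, and let $[A_i,\ B_i]$, $i\ge1$, run through all matrices $Ee_je_l^\top$. Then
$$
[A(X),\ B(X)]=[A_0,\ B_0]+E\,\Gamma,\tag{2}
$$
where the matrix $\Gamma$ collects the entries of $X$. The constraint $\Gamma\in\mathcal L$ gives the parameterization of [1]. We call $(A_0,B_0,E,C)$ a *D2PC component*.

## 3 Parameter Identification for Flat Components

Flatness says that $[X^\circ]$ is described by some linear equations, but it does not provide them. The equations $G_X=G_{X^\circ}$ are polynomial, with degree growing in $N$. In this section, we obtain linear equations by building two auxiliary networks from the data.

### 3.1 Interconnection Identities

For networks $Y,Z$ and a tuple $H$ of compatible rectangular matrices, define

$$
D_{Y,Z}(H)=C(zI-A(Y))^{-1}\left[A'(H)(zI-A(Z))^{-1}B(Z)+B'(H)\right].
$$

This expression is linear in $H$, and $D_{X,X}$ is the derivative of $X\mapsto G_X$. Partitioning signals by copies, (1) gives, for invertible $S$,

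$$
G_{S^{-1}XS}=S^{-1}G_XS,\qquad
G_{\left[\begin{smallmatrix}Y&H\\0&Z\end{smallmatrix}\right]}=\begin{bmatrix}G_Y&D_{Y,Z}(H)\\0&G_Z\end{bmatrix}.\tag{3}
$$

**Lemma 1.** For a flat component, $[X]=X+\ker D_{X,X}$.

*Proof.* If $X+H\in[X]$, then $G_{X+tH}$ is constant in $t$, so $D_{X,X}(H)=0$.

Conversely, let $D_{X,X}(H)=0$. By (3), the networks

$$
\begin{bmatrix}X&H\\0&X\end{bmatrix},\qquad\begin{bmatrix}X&0\\H&X\end{bmatrix},\qquad\begin{bmatrix}X&0\\0&X\end{bmatrix}
$$

all have transfer function $\operatorname{diag}(G_X,G_X)$. By flatness, so does their affine combination $\left[\begin{smallmatrix}X&H\\H&X\end{smallmatrix}\right]$. Conjugation by $\left[\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right]$ turns this network into $\operatorname{diag}(X+H,X-H)$ and leaves $\operatorname{diag}(G_X,G_X)$ unchanged. Hence $G_{X+H}=G_X$. ∎

The next lemma produces an equation that is affine in $X$.

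**Lemma 2.** Let the component be flat. Suppose that networks $X,Y,Z$ and constant matrices $\iota,\pi$ satisfy $G_Y\iota=\iota G_X$ and $\pi G_Z=G_X\pi$. Then

$$
D_{Y,Z}\big((Y\iota-\iota X)\pi\big)=0.\tag{4}
$$

*Proof.* Let $\Delta=\operatorname{diag}(Y,X,Z)$, and write $M_{(ab)}$ for the block matrix whose only nonzero block is $M$, in position $(a,b)$. By hypothesis, $S_1=I+\iota_{(12)}$ and $S_2=I+\pi_{(23)}$ commute with $G_\Delta$. By (3), the networks

$$
\Delta_1=S_1^{-1}\Delta S_1,\qquad\Delta_2=S_2^{-1}\Delta S_2,\qquad\Delta_3=S_2^{-1}\Delta_1S_2
$$

are therefore equivalent to $\Delta$. With $H=Y\iota-\iota X$, block multiplication gives

$$
\Delta_1=\Delta+H_{(12)},\qquad \Delta_3=\Delta_2+H_{(12)}+(H\pi)_{(13)}.
$$

Thus $\Delta+(H\pi)_{(13)}=2\Delta-\Delta_1-\Delta_2+\Delta_3$. This is an affine combination, so it is equivalent to $\Delta$. The $(1,3)$ block of its transfer function is $D_{Y,Z}(H\pi)$, which must vanish. ∎

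### 3.2 Auxiliary Networks

We must find $Y$ and $Z$ without knowing $X^\circ$. This is easier than identification, because they may be larger than $X^\circ$.

**Lemma 3.** Given $P_0,\dots,P_g\in\mathbb R^{d\times r}$, consider

$$
\Xi P_0+\sum_{i=1}^gY_i\,\Xi P_i=0.\tag{5}
$$

The unknowns are a network $Y$ of any size and a matrix $\Xi$ with $d$ columns. Polynomially many matrix sums, products and pseudo-inverses yield a solution $(Y,\Xi)$ of size $(g+1)d$ with the following property: for every solution $(\tilde Y,\tilde\Xi)$, there is a matrix $\sigma$ with $\tilde\Xi=\sigma\Xi$.

*Proof.* Set $\mathcal N_0=\{0\}$ and

$$
\mathcal N_{k+1}=\{P_0c:\ P_ic\in\mathcal N_k\text{ for }i=1,\dots,g\}.
$$

These subspaces of $\mathbb R^d$ increase, so $\mathcal N:=\mathcal N_d$ is a fixed point. Induction on $k$ in (5) shows that $\mathcal N\subseteq\ker\tilde\Xi$ for every solution. It therefore suffices to construct a solution with $\ker\Xi=\mathcal N$.

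Let $\Pi$ be the orthogonal projector with kernel $\mathcal N$. Stack $\Pi P_0,\dots,\Pi P_g$ vertically into $\hat P$, and define

$$
[Q_0,\dots,Q_g]=I-\hat P\hat P^\dagger,\qquad\Xi=Q_0\Pi,\qquad Y_i=Q_i\Xi^\dagger .
$$

If $\Xi a=0$, then $(\Pi a,0,\dots,0)=\hat Pc$ for some $c$. Hence $P_ic\in\mathcal N$ for $i\ge1$, so $P_0c\in\mathcal N$ and $\Pi a=\Pi P_0c=0$. This proves $\ker\Xi=\mathcal N$.

Consequently $\Xi^\dagger\Xi=\Pi$ and $Y_i\Xi=Q_i\Pi$. The left side of (5) equals $(I-\hat P\hat P^\dagger)\hat P=0$. Finally, each step of the recursion computes one kernel and one range, whose projectors are given by pseudo-inverses. ∎

We apply the lemma twice. The first system has unknowns $Y,\iota,U_k,V_k$, $0\le k\le2K$:

$$
\begin{gathered}
U_0=I_{n_x}\otimes\iota,\quad U_{k+1}=A(Y)U_k,\qquad V_0=B(Y)\iota,\quad V_{k+1}=A(Y)V_k,\\
CV_k=\iota G_k\ \ (k<K),\qquad\textstyle\sum_{k=0}^K\chi_kV_k=0.
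\end{gathered}\tag{6}
$$

Partition $U_k$ and $V_k$ into blocks of the same size as $\iota$, and let $\Xi$ list the columns of $\iota$ and of all these blocks. Each block equation is linear in $\Xi$, and the $Y_i$ act only from the left and at most once per term. Thus (6) has the form (5).

The second system has unknowns $Z,\pi,\bar U_k,\bar V_k$, and takes the form (5) after transposition:

$$
\begin{gathered}
\bar U_0=I_{n_x}\otimes\pi,\quad\bar U_{k+1}=\bar U_kA(Z),\qquad\bar V_k=\bar U_kB(Z),\\
C\bar V_k=G_k\pi\ \ (k<K),\qquad\textstyle\sum_{k=0}^K\chi_k\bar U_k=0.
\end{gathered}\tag{7}
$$

### 3.3 Proposed Algorithm and Analysis

> **Algorithm 1 (Identification).**
> 1. Apply Lemma 3 to (6) to obtain $\iota$ and a network $Y$, of size $N_Y$.
> 2. Apply Lemma 3 to the transpose of (7) to obtain $\pi$ and a network $Z$, of size $N_Z$.
> 3. Set the first $n_x(N_Y+N_Z)$ Markov parameters in (4) to zero. Return the solutions $X\in\mathcal L$ of this linear system.

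**Theorem 1.** Let the component be flat and let Assumption 1 hold. Then Algorithm 1 returns exactly $[X^\circ]\cap\mathcal L$. It uses a number of arithmetic operations and zero tests that is polynomial in $N,g,n_x,n_u,n_y$.

*Proof.* All matrices have polynomial dimensions, which gives the operation count. The transfer function in (4) has a realization of order $n_x(N_Y+N_Z)$, so step 3 is equivalent to (4).

*Every equivalent network is a solution.* By (6), the sequences $CA(Y)^kB(Y)\iota$ and $\iota G_k$ agree for $k<K$. Both obey the recurrence with coefficients $\chi_k$, so they agree for all $k$. Hence $G_Y\iota=\iota G_{X^\circ}$. In the same way, (7) gives $\pi G_Z=G_{X^\circ}\pi$. By Lemma 2, every $X\in[X^\circ]$ satisfies (4).

*Every solution is an equivalent network.* System (6) also has a solution with $(Y,\iota)=(X^\circ,I)$, and (7) has one with $(Z,\pi)=(X^\circ,I)$. Lemma 3 therefore provides $\sigma,\bar\sigma$ such that the computed solutions satisfy

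$$
\sigma U_k=A(X^\circ)^k,\qquad\bar V_k\bar\sigma=A(X^\circ)^kB(X^\circ),\qquad\pi\bar\sigma=I\qquad(k\le2K).\tag{8}
$$

Let $X$ satisfy (4), and set $H=X-X^\circ$. Subtracting (4) for $X^\circ$ gives $D_{Y,Z}(\iota H\pi)=0$. Its Markov parameters read

$$
CU_kB'(H)\pi+\sum_{a+b=k-1}CU_aA'(H)\bar V_b=0\qquad(k\le2K).
$$

Multiply by $\sigma$ on the left and $\bar\sigma$ on the right. By (8), the result is the $k$-th Markov parameter of $D_{X^\circ,X^\circ}(H)$. This transfer function has a realization of order $2K$, so it vanishes. Lemma 1 gives $X\in[X^\circ]$. ∎

The algorithm tolerates estimation errors and needs no initial guess.

**Corollary 1.** Let the component be flat, and fix a regular point $X^\circ\in\mathcal L$. Suppose that the data in Assumption 1 are estimated from $T$ samples with error $O_P(T^{-1/2})$. Run Algorithm 1, solving step 3 by a pseudo-inverse, and discard singular values below $T^{-1/4}$ in every pseudo-inverse. The result is $X^\circ+O_P(T^{-1/2})$.

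*Proof.* With exact data the output is $X^\circ$, by Theorem 1 and Lemma 1. The algorithm is a fixed sequence of sums, products and pseudo-inverses. Suppose an intermediate matrix is $M+O_P(T^{-1/2})$. By Weyl's inequality, with probability tending to one its truncation has the rank of $M$ and is still $M+O_P(T^{-1/2})$. The pseudo-inverse is locally Lipschitz on matrices of fixed rank [11]. Induction over the operations proves the claim. ∎

*Discussion:* The identities (3) say that $G_X$ is a noncommutative function of $X$ [12]. In that theory, Pascoe [13] showed that injectivity is equivalent to nonsingularity of the derivative everywhere. Augat [14] showed that injective polynomial self-maps have polynomial inverses. Lemma 1 uses the same kind of block argument. Lemma 3 is a matrix form of Bergman's construction for one-sided noncommutative equations, presented in [15]. The new ingredients are equation (4) and its use with two auxiliary networks, which handle non-injective maps and degrees that grow with $N$.

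## 4 Complexity Dichotomy

In this section, we show that any failure of flatness lets the network multiply two of its parameters exactly.

### 4.1 Encoding Multiplication

**Lemma 4.** Suppose the component is not flat. Then there are an injective affine family of networks $X(a,b,c)$ with rational coefficients, and transfer functions $\bar G$ and $R\ne0$, such that

$$
G_{X(a,b,c)}=\bar G+(ab-c)\,R\qquad\text{for all }a,b,c\in\mathbb R.\tag{9}
$$

The characteristic polynomial of $A(X(a,b,c))$ does not depend on $(a,b,c)$.

*Proof.* Some class is not affine, so there are equivalent networks $X$ and $X+H$ and a number $t_0$ with $X+t_0H\notin[X]$. The Markov parameters of $X+tH$ are polynomials in $t$, so we may take $t_0$ rational.

We first make $X$ and $H$ rational. For fixed size and $t_0$, the requirements are finitely many polynomial conditions with rational coefficients. By the Tarski–Seidenberg theorem, they have a solution with entries in a number field. Replace each entry by the rational matrix of multiplication by that entry on the field. This is an injective homomorphism of $\mathbb Q$-algebras, so it preserves both equality and non-equality of Markov parameters. We obtain rational networks of a larger size with the same properties.

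The difference $G_{X+tH}-G_X$ vanishes at $t=0$ and $t=1$, but not identically. Hence there is $k\ge1$ with

$$
G_{X+tH}-G_X=t^k(t-1)\Psi(t),\qquad\Psi(0)\ne0,\tag{10}
$$

where each Markov parameter of $\Psi(t)$ is a polynomial in $t$.

Let $M$ be the $(k+2)\times(k+2)$ matrix with entries

$$
M_{12}=a,\quad M_{23}=b,\quad M_{13}=c,\quad M_{22}=1,\quad M_{j,j+1}=1\ \ (3\le j\le k+1),
$$

and zeros elsewhere. Set $e_{k+3}=0$. Then $e_j^\top M^k=0$ for $j\ge3$, and

$$
e_2^\top(M-I)=b\,e_3^\top,\qquad e_1^\top M(M-I)=(ab-c)e_3^\top+c\,e_4^\top .
$$

It follows that $M^k(M-I)=(ab-c)\,e_1e_{k+2}^\top$.

Define $X(a,b,c)=X\otimes I+H\otimes M$, which is injective because $H\neq0$. Its Markov parameters arise by substituting $M$ for $t$. Since $Me_1=0$, equation (10) gives (9) with $\bar G=G_X\otimes I$ and $R=\Psi(0)\otimes e_1e_{k+2}^\top$. The last claim holds because $M$ is triangular with a fixed diagonal. ∎

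### 4.2 Main Result

**Theorem 2 (Dichotomy).** For every component, exactly one of the following holds.

**(A)** The component is flat. Every regular point is globally identifiable in $\mathcal L$. Under Assumption 1, Algorithm 1 computes the solution set with polynomially many arithmetic operations. For rational input, Uniqueness is decidable in polynomial time and Consistency in randomized polynomial time.

**(B)** The component is not flat. Consistency is $\exists\mathbb R$-complete, and Uniqueness is $\forall\mathbb R$-complete even at regular points. Every real algebraic set is polynomially isomorphic to a solution set.

*Proof.* *Case (A).* By Lemma 1, a point is globally identifiable exactly when it is regular. Regularity is a rank condition on the first $2K$ Markov parameters of $D_{X,X}$, whose coefficients have polynomial bit length. Theorem 1 gives the solution set. For rational input, each zero test in Algorithm 1 is an identity test for an arithmetic circuit, which takes randomized polynomial time [16].

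*Case (B).* Equivalence is decided by $2K$ Markov parameters, which gives membership in the two classes.

By introducing variables for intermediate products, any polynomial system can be written with variables $s_1,\dots,s_\nu$, linear equations $\ell(s)=\beta$, and product equations $s_is_j=s_l$. This takes polynomial time and replaces the zero set by a polynomially isomorphic one.

Add a variable $s_0$, replace each linear equation by $\ell(s)=\beta s_0$, and add the product equations

$$
s_0s_i=s_i\qquad(i=0,\dots,\nu).\tag{11}
$$

The solutions are now the origin and the points $(1,s)$ where $s$ solves the original system.

Form the block-diagonal network with one block $X(s_i,s_j,s_l)$ from Lemma 4 for each product equation. It depends affinely and injectively on the variables. Let $\mathcal L$ be the image of the subspace defined by the linear equations, and let $X^\circ$ be the image of the origin. By (9), a point of $\mathcal L$ is equivalent to $X^\circ$ exactly when all product equations hold.

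The derivative of $s_0s_i-s_i$ at the origin is $-\mathrm ds_i$, so $X^\circ$ is regular. It is unique exactly when the original system has no solution. This proves the claim on Uniqueness. Adding $s_0=1$ to the definition of $\mathcal L$ makes the solution set isomorphic to the original zero set, which proves the other two claims. ∎

### 4.3 Undecidability of the Boundary

Algorithm 1 works for every flat component, although flat components cannot be recognized in general.

**Theorem 3.** No algorithm decides whether a given component is flat.

*Proof.* Any finite list of rational noncommutative polynomials $f_1,\dots,f_p$ of degree at most $h$ can be realized as

$$
G_X=z^{-h-1}\big(f_1(X);\dots;f_p(X)\big).
$$

To do so, use one delay line of $h+1$ states for each monomial. Drive its first state by the input, give each link the gain $X_i$ or $I$, and let $C$ combine the ends of the lines.

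By Slobodskoi's theorem [17], it is undecidable whether a word $w$ is trivial in every finite quotient of a finitely presented group $\langle x_1,\dots,x_n\mid r_1,\dots,r_m\rangle$. Adding generators and relators for inverses, we may assume that no word contains negative powers. With one more variable $y$, realize the list

$$
x_i,\qquad x_iy-yx_i,\qquad(r_j(x)-1)\,y,\qquad\big((w(x)-1)\,y\big)^2 .
$$

The level sets of the first three families are affine, since they fix $X$ and are then linear in $Y$.

Suppose $w$ is trivial in every finite quotient, and let $(X,Y)$ and $(X,Y+H)$ lie in one such level set. Then $H$ commutes with each $X_i$, and $r_j(X)H=H$. The $X_i$ therefore act on the range of $H$ as a representation of the group. Finitely generated linear groups are residually finite [18], so $w(X)H=H$. The last polynomial is thus constant on the level set, and the component is flat.

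Otherwise, let $X$ be the regular representation of a finite quotient in which $w\ne1$, and take $Y=tI$. The first three families do not depend on $t$. The last polynomial equals $t^2(w(X)-I)^2$, and $(w(X)-I)^2\neq0$ because $w(X)$ is diagonalizable over $\mathbb C$. The values $t=\pm1$ are equivalent, but their midpoint is not equivalent to them. The component is not flat. ∎

*Discussion:* Theorem 2 has the form of Schaefer's dichotomy for Boolean constraints [19]. That curved constraints together with addition can produce $\exists\mathbb R$-hardness is known from [20]. Hardness of identifiability for linear causal models is proved in [21]. Here the reduction starts from an arbitrary non-flat component, and Theorem 1 solves every remaining case. The hard instances need not be minimal, but they remain hard although $\chi$ is supplied. In case (B), a perfect fit with a nonsingular Jacobian thus leaves global identifiability intractable in the worst case.

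## 5 Uncertainty Quantification

In this section, we specialize to D2PC components and replace exact data by a finite noisy record. Assumption 1 is not used. The relevant object is the disturbance channel of a single component,

$$
W(z)=C(zI-A_0)^{-1}E,
$$

whose rank is taken over the rational functions.

### 5.1 Rank Test

**Proposition 1.** A D2PC component with $n_u\ge1$ is flat if and only if $\operatorname{rank}W\in\{0,n_w\}$.

*Proof.* Let $\mathcal P$ and $\mathcal X$ be the transfer functions from $u$ to $\Gamma(x;u)$ and to $x$. Then

$$
\mathcal X=(zI-A_0)^{-1}(B_0+E\mathcal P),\qquad G=C(zI-A_0)^{-1}B_0+W\mathcal P .
$$

If $W=0$, all networks of equal size are equivalent. If $W$ has full column rank, then $G$ determines $\mathcal P$ and $\mathcal X$. The class is then the affine set $\{\Gamma':\mathcal P=\Gamma'(\mathcal X;I)\}$.

Now let $0<\operatorname{rank}W<n_w$. We use the following facts from geometric control [22, Chs. 4, 7, 8]. Since $W$ is not left invertible, the largest controllability subspace $\mathcal R$ of $(A_0,E)$ in $\ker C$ contains a nonzero vector $b\in\operatorname{range}E$. There is $F$ such that $A_F=A_0+EF$ leaves $\mathcal R$ invariant. If $(A_0,E)$ is stabilizable, $A_F$ can also be made Schur stable.

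Choose $\varphi$ with $\varphi^\top b=1$. Feedback preserves the rank of $W$, so there is $f\in\operatorname{range}E$ with $C(zI-A_F)^{-1}f\ne0$. Consider the following two-copy network, which has the form (2):

$$
\begin{aligned}
x^1_{t+1}&=(I-b\varphi^\top)(A_Fx^1_t+B_0u^1_t)+(1-s)\,b\,e_1^\top u^2_t,\\
x^2_{t+1}&=A_Fx^2_t+B_0u^2_t+s\,f\,\varphi^\top x^1_t .
\end{aligned}\tag{12}
$$

Signals entering the first copy along $b$ stay in $\mathcal R\subseteq\ker C$. Moreover, $\varphi^\top x^1_{t+1}=(1-s)e_1^\top u^2_t$. The transfer function is therefore $\bar G+s(1-s)R$ for fixed $\bar G$ and $R\ne0$. The values $s=0$ and $s=1$ are equivalent, and $s=1/2$ is not equivalent to them. ∎

### 5.2 Finite-Data Confidence Ellipsoids

Consider a record of length $T$ from

$$
x_{t+1}=A_0x_t+B_0u_t+E\big(\Gamma(x_t;u_t)+w_t\big),\qquad y_t=Cx_t+v_t,\qquad\Gamma\in\mathcal L .
$$

The pairs $(w_t,v_t)$ are i.i.d. with an unknown law and are independent of the input. Let $A,B$ be the true system matrices. For an integer $\kappa\ge2$, a well-conditioned experiment satisfies two conditions.

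- **(C1)** We have $N\le\kappa$, $\|\Gamma\|\le\kappa$, $\|A^k\|\le\kappa e^{-k/\kappa}$ for all $k$, $x_0=0$, and $\mathbb E\|w_t\|^2+\mathbb E\|v_t\|^2\le\kappa$. The input entries are independent standard normal variables or independent random signs.
- **(C2)** For every $\Gamma'\in\mathcal L$, the first $\kappa$ Markov parameters of $\Gamma'$ and $\Gamma$ differ by at least $\kappa^{-1}\min\{1,\|\Gamma'-\Gamma\|_F\}$ in Euclidean norm.

Fix the component and a level $\delta\in[0.9,1)$. Below, $\operatorname{poly}(\kappa)$ denotes a polynomial that does not depend on the network or on $T$.

**Definition 2.** A *certifying method* maps $\mathcal L$, $\kappa$ and the record to a subset of $\mathcal L$ described by one quadratic inequality, such that:

1. under (C1), the set contains $\Gamma$ with probability at least $\delta$;
2. under (C1) and (C2), if $T\ge\operatorname{poly}(\kappa)$, its diameter is at most $\operatorname{poly}(\kappa)/\sqrt T$ with probability at least $0.9$.

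A bounded set of this form is an ellipsoid, a point or empty.

Suppose $\operatorname{rank}W=n_w$. Clearing denominators in a left inverse gives a polynomial matrix $\Lambda$ and a nonzero scalar polynomial $\lambda$ with

$$
\Lambda(z)\begin{bmatrix}zI-A_0&-E\\C&0\end{bmatrix}=\lambda(z)I .
$$

Both depend only on the component. Let $\ell\ge1$ bound their degrees, and define

$$
(\hat x_t;\hat p_t)=\Lambda(q)(B_0u_t;y_t),\qquad\xi_t=(\hat x_t;\lambda(q)u_t),\qquad r_t(\Gamma')=\hat p_t-\Gamma'\xi_t .
$$

Split the record into $2m$ consecutive windows of length $h+\ell+1$, discarding any remainder. Write window $j$ as $[t_j-h,\,t_j+\ell]$, and stack its inputs into $\zeta_j$. Set

$$
\gamma_j(\Gamma')=\big(r_{t_{2j}}(\Gamma')-r_{t_{2j-1}}(\Gamma')\big)\zeta_{2j}^\top,\qquad c_\delta=\Big\lceil2\log\tfrac2{1-\delta}\Big\rceil,
$$

$$
\Theta_\delta=\Big\{\Gamma'\in\mathcal L:\ \Big\|\sum_{j=1}^m\gamma_j(\Gamma')\Big\|_F^2\le c_\delta\sum_{j=1}^m\|\gamma_j(\Gamma')\|_F^2\Big\}.\tag{13}
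$$

This is one quadratic inequality, and its coefficients are computable in polynomial time.

**Theorem 4 (Finite-data dichotomy).** Consider a D2PC component with $n_u\ge1$.

**(a)** If $\operatorname{rank}W=n_w$, then $\Pr[\Gamma\in\Theta_\delta]\ge\delta$ for every $T$, $h$, $\Gamma$, initial state and noise law. With $h=c\kappa^2$ for a sufficiently large integer $c$ depending on the component, (13) is a certifying method.

**(b)** If $0<\operatorname{rank}W<n_w$ and $(A_0,E)$ is stabilizable, then no certifying method runs in randomized polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* *Coverage in (a).* With $p_t=\Gamma(x_t;u_t)+w_t$, the definition of $\Lambda$ gives

$$
(\hat x_t;\hat p_t)=\lambda(q)(x_t;p_t)+\Lambda(q)(0;v_t).
$$

Hence $r_t(\Gamma)$ is a fixed linear function of the noise at times $t,\dots,t+\ell$. The residuals $r_{t_j}(\Gamma)$ are thus i.i.d. and independent of the input. Conditionally on the input, the $\gamma_j(\Gamma)$ are independent and symmetric.

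For fixed Euclidean vectors $a_j$ and independent random signs $\varepsilon_j$, Pinelis' inequality [23, Thm. 3.5] gives

$$
\Pr\Big[\big\|\textstyle\sum_j\varepsilon_ja_j\big\|^2>c_\delta\sum_j\|a_j\|^2\Big]\le2e^{-c_\delta/2}\le1-\delta .
$$

Multiplying the $\gamma_j(\Gamma)$ by such signs preserves their joint law, which proves coverage.

*Size in (a).* For $\tilde\Gamma=\Gamma-\Gamma'$ we have

$$
\gamma_j(\Gamma')=\gamma_j(\Gamma)+\tilde\Gamma\,\Omega_j,\qquad \Omega_j=(\xi_{t_{2j}}-\xi_{t_{2j-1}})\zeta_{2j}^\top .
$$

Let $\mathcal Q=((zI-A)^{-1}B;I)$, and let $\Omega$ list the coefficients of $z^{-h},\dots,z^\ell$ in $\lambda\mathcal Q$. The input is white, so $\Omega_j$ has conditional mean $\Omega$ given the first $2j-2$ windows.

We next bound $\Omega$ from below. Let $\tilde\Gamma$ be a direction of $\mathcal L$ with $\|\tilde\Gamma\|_F=1$. The derivative of the transfer function in this direction is $C(zI-A)^{-1}E\tilde\Gamma\mathcal Q$. By (C2), its $L_2$ norm on the unit circle is at least $1/\kappa$. Together with (C1), this gives

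$$
\|\tilde\Gamma\mathcal Q\|_{L_2}\ge1/\operatorname{poly}(\kappa),\qquad\sup_{|z|=1}\|\tilde\Gamma\mathcal Q(z)\|_F\le\operatorname{poly}(\kappa).
$$

The part of the circle where $|\lambda|<\epsilon$ has measure $O(\epsilon^{1/\ell})$. For some $\epsilon=1/\operatorname{poly}(\kappa)$, it carries at most half of $\|\tilde\Gamma\mathcal Q\|_{L_2}^2$. Thus $\|\lambda\tilde\Gamma\mathcal Q\|_{L_2}\ge1/\operatorname{poly}(\kappa)$. The coefficients beyond $z^{-h}$ contribute at most $\operatorname{poly}(\kappa)e^{-c\kappa}$. For large $c$, Parseval's identity and homogeneity give

$$
\|\tilde\Gamma\Omega\|_F\ge\alpha\|\tilde\Gamma\|_F,\qquad\alpha=1/\operatorname{poly}(\kappa),
$$

for all directions of $\mathcal L$.

The sequences $\gamma_j(\Gamma)$ and $\Omega_j-\Omega$ are martingale differences with second moments at most $\operatorname{poly}(\kappa)$. By Markov's inequality, there is $\beta=\operatorname{poly}(\kappa)$ such that, with probability at least $0.9$, all four quantities

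$$
\Big\|\sum_j\gamma_j(\Gamma)\Big\|_F^2,\quad\sum_j\|\gamma_j(\Gamma)\|_F^2,\quad\Big\|\sum_j(\Omega_j-\Omega)\Big\|_F^2,\quad\sum_j\|\Omega_j\|_F^2
$$

are at most $\beta^2m$. On this event, every $\Gamma'\in\Theta_\delta$ satisfies

$$
m\alpha\|\tilde\Gamma\|_F\le(1+\sqrt{c_\delta})\,\beta\sqrt m\,(1+\|\tilde\Gamma\|_F).
$$

For $T\ge\operatorname{poly}(\kappa)$ we have $m\ge T/\operatorname{poly}(\kappa)$, and the diameter bound follows.

*Construction for (b).* In (12), choose $A_F$ Schur stable and $P\succ0$ with $A_F^\top PA_F\prec P$. Take $\varphi=Pb/(b^\top Pb)$. Then $I-b\varphi^\top$ is a $P$-orthogonal projector, so (12) is Schur stable. All choices can be rational, because $\mathcal R$ is a rational subspace and stability is an open condition.

We reduce from positive 1-in-3 satisfiability, which is NP-complete [19]. Its instances ask for $s\in\{0,1\}^\nu$ with $s_i+s_j+s_l=1$ for each listed triple. We may assume that every variable occurs in a triple.

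Take $\nu+1$ disconnected copies of (12), with parameters $s_0,\dots,s_\nu$. Define $\mathcal L$ by the equations $s_i+s_j+s_l=s_0$. Generate a record at $s=0$ from $x_0=0$, with all input and noise entries independent random signs. This can be done exactly in time polynomial in $\nu$ and $T$, and (C1) holds with $\kappa=O(\nu)$.

*Unsatisfiable instances.* Let $s$ satisfy the linear equations, and suppose $\eta=\max_i|s_i(1-s_i)|\le1/10$. Each $s_i$ is within $2\eta$ of $\{0,1\}$. The rounded vector violates each equation by at most $8\eta<1$, so it satisfies them exactly. By unsatisfiability its entry $s_0$ is zero, and hence all its entries are zero. Thus $\max_i|s_i|\le2\eta$.

The transfer function of copy $i$ is $\bar G+s_i(1-s_i)R$, so (C2) holds with $\kappa=O(\nu)$. Let $\rho>0$ be a rational lower bound on the distance between the parameters of (12) at $s=0$ and $s=1$. For some $T=\operatorname{poly}(\nu)$, a certifying method returns a set of diameter less than $\rho$ with probability at least $0.9$.

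*Satisfiable instances.* Now $\mathcal L$ contains a Boolean point with $s_0=1$. Consider the network at that point. In every copy with $s_i=1$, replace the noise $Ew^1_t$ by $(I-b\varphi^\top)Ew^1_t$. Then $\varphi^\top x^1_t=0$ for all $t$, so $x^2$ evolves as it does at $s_i=0$. The state $x^1$ changes only by a signal in $\mathcal R\subseteq\ker C$. The outputs are therefore identical to those generated at $s=0$.

Both experiments satisfy (C1) with $\kappa=O(\nu)$. A certifying method must contain both parameters with probability at least $2\delta-1\ge0.8$. Its diameter is thus less than $\rho$ with probability at most $0.2$. Comparing the diameter with $\rho$ takes polynomial time and decides satisfiability with bounded error. ∎

*Discussion:* The obstacle in (b) is computational. Under (C1), input-output correlations estimate the first $\kappa$ Markov parameters within a known radius $\operatorname{poly}(\kappa)/\sqrt T$ with probability $\delta$. Enclosing all matching parameters by exhaustive search then gives a certifying method.

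The set (13) inverts an instrumental-variable test, following Anderson and Rubin [24], and uses sign symmetry as in [7]. Whenever it is a nondegenerate ellipsoid, it has the form required by Assumption 1 of [1], now with a finite-data coverage guarantee. We do not claim that it is as small as the Fisher ellipsoid. The covariance bounds in that assumption must be supplied separately.

## 6 Case Study: Mass-Spring-Damper Networks

*All positions measured:* A mass discretized with step $\tau$ is the D2PC component

$$
A_0=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\quad B_0=0,\quad E=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad W(z)=\frac{\tau}{(z-1)^2}.
$$

It is flat. Theorem 4(a) applies with $\lambda=1$, $\ell=2$ and

$$
r_t(\Gamma')=\frac{y_{t+2}-2y_{t+1}+y_t}{\tau}-\Gamma'\Big(y_t;\ \frac{y_{t+1}-y_t}{\tau};\ u_t\Big).
$$

This covers every topology and every affine constraint, including the five-mass chain with 23 parameters in [1].

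*Some positions unmeasured:* Add a second type of mass that carries no sensor. The direct sum of the two types has $W=[\tau/(z-1)^2,\ 0]$, and $(A_0,E)$ is controllable. Theorems 2(B) and 4(b) apply. These are worst-case statements over linear couplings and affine constraints, so particular topologies may remain easy.

*Restricted couplings:* Limiting the coupling types can restore flatness where the rank test fails. Consider first-order nodes, with measured states $x$ and unmeasured actuator states $a$:

$$
x_{t+1}=X_1x_t+X_2a_t,\qquad a_{t+1}=X_3x_t+u_t,\qquad y_t=x_t .
$$

The class with transfer function $G$ is given by $X_2=G_1$ and $(z^2I-zX_1-G_1X_3)G=G_1$. It is affine, so this component is flat.

Now let the actuator states interact through an additional term $X_4a_t$. For $N=1$, $X_2=1$ and $X_3=0$, we obtain $G=1/((z-X_1)(z-X_4))$. Exchanging distinct values of $X_1$ and $X_4$ preserves $G$, whereas averaging them does not. By Theorem 2, this single ambiguity makes Consistency $\exists\mathbb R$-complete for the class.

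## 7 Conclusion

For networks built from a fixed linear component under affine constraints, identification from exact data is either solved by one linear-algebraic algorithm or is $\exists\mathbb R$-complete. For the D2PC parameterization with a nonzero, stabilizable disturbance channel, left invertibility of that channel separates the two cases. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it also determines whether finite-data uncertainty sets can be certified efficiently.

Two questions remain open for general flat components. The first is whether the characteristic polynomial can be omitted from the data of a non-minimal network. The second is under what conditions Corollary 1 can be strengthened to a polynomial sample bound.
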